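\documentclass[conference,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{definition}{\textbf{Definition}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{note}{\textbf{Note}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}

\title{A Short Proof that Random Sparse Generating Matrices Achieve Capacity over the BSC and the BEC}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the following theorem of Makhdoumi Kakhaki \emph{et al.} Fix $0<\rho<1$ and a rate below the capacity of a binary symmetric channel. Then a linear code whose generating matrix has independent Bernoulli($\rho$) entries has vanishing average block error probability, even if the decoder only samples from the a posteriori distribution.

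The earlier proofs known to us sort the messages by weight and estimate the light and the heavy ones separately. Our proof has no such division and needs no large deviation estimate. We add the columns of the matrix one at a time and control each step by bounding an eigenvalue by a trace. The same argument covers the binary erasure channel, and all densities $K\frac{\log n}{n}\le\rho\le\frac12$, where $n$ is the blocklength and $K$ depends only on the gap to capacity. This range includes the one conjectured by the same authors. A separate extension treats rows with a prescribed odd number of ones, at densities bounded away from $0$ and $1$.
\end{abstract}

\section{Introduction}
By Shannon's theorem \cite{Shannon}, reliable communication is possible at every rate $R$ below the channel capacity $C$. Elias \cite{Elias} showed that linear codes suffice for the Binary Symmetric Channel (BSC). The usual proof \cite{Gallager} fills the generating matrix with fair bits, so that every nonzero message has a uniformly distributed codeword. Makhdoumi Kakhaki \emph{et al.} \cite[Theorem 2]{Source} proved that bits with any fixed probability $0<\rho<1$ of being one will also do. They also studied the Binary Erasure Channel (BEC) and matrices with constant row weight, and they conjectured that $\rho=n^{-\gamma}$, $0<\gamma<1$, is enough for the BSC.

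The difficulty for small $\rho$ is that the codeword of a light message is far from uniform. In \cite{Source}, the probability of correct detection is bounded by a double sum over noise weights and message weights. The inner sum is then cut into a light and a heavy part, which are estimated separately over a window of noise weights. Cai \emph{et al.} \cite{Cai} treated the bit error rate of systematic Bernoulli codes on general symmetric channels. The block error rate was treated by Wang, Zhu and Ma \cite{WZM}, whose framework also allows the systematic bits to be punctured; see also \cite{WMM}. The proof in \cite{WZM} is the simplest one we know of in the literature. It develops a Gallager-type exponent for biased codewords, proves that it is positive, and again separates light from heavy messages. In another direction, Pang, Mahdavifar and Pradhan \cite{Pang} obtained capacity achieving codes with the conjectured sparsity, and sparser ones, from polar and block diagonal constructions rather than from the Bernoulli ensemble.

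In this paper, we prove the theorem of \cite{Source} without looking at individual messages. Place a copy of the set of typical noise vectors around each codeword. A new column of the generating matrix replaces the union of these copies by two translates of that union, and decoding stays reliable if the two barely overlap. Below capacity, the union is an exponentially small part of the space. If it had a large overlap with its translate by one random column, then a walk whose steps are $t$ random columns would return to its starting point too often. It cannot do so, because for a large constant $t$ the sum of $t$ columns is nearly uniform on the exponential scale. The only quantity to compute is therefore the probability that $t$ columns sum to zero, and the only limit theorem needed is the weak law of large numbers. Letting $t$ grow with $n$ proves the conjecture.

The ingredients are classical. Growing a linear code one generator at a time is Goblick's method for covering codes (see \cite{DP}), and it has also been used for list decoding \cite{GHSZ}. Paying one Bhattacharyya overlap per message bit is familiar from successive cancellation \cite{Arikan}. Lemma \ref{lem:trace} is the standard trace method, and it gives an elementary form of small-set expansion on the cube \cite[Chapter 9]{OD}. Eigenvalues of subsets of the cube were used to bound the size of codes in \cite{FT,NS}. Our contribution is to combine these ideas into a proof of the coding theorem.

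Section \ref{sec:pre} fixes the notation. Sections \ref{sec:BSC} and \ref{sec:BEC} state the results for the two channels, and Section \ref{sec:con} closes the paper. The whole proof of the main theorem consists of inequality (\ref{eq:map}), Appendix \ref{app:bound} and the first half of Appendix \ref{app:limit}. The remaining appendices concern extensions.

\section{Preliminaries}\label{sec:pre}
Binary vectors are added in $\mathbb{GF}(2)$, $\one$ is the all-one vector, and $\log$ has base $2$. For a nonnegative function $g$ on $\{0,1\}^n$, we write $\|g\|=\sum_y g(y)$.

A message $X$, uniform on $\{0,1\}^k$, is encoded as $\A X$, where the $n\times k$ generating matrix $\A$ has columns $a_1,\dots,a_k$. The receiver knows $\A$ and observes the channel output $Y$. As in \cite{Source}, the decoder outputs $x$ with probability $\PP(x|Y)$. Its probability of correct detection, and that of the Maximum A Posteriori (MAP) decoder, are respectively
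\[
p_c(\A)=\E_Y\sum_x\PP(x|Y)^2,\qquad p^*(\A)=\E_Y\max_x\PP(x|Y)\ \ge\ p_c(\A).
\]
Keeping only the largest term of the sum and applying Jensen's inequality gives, for any random $\A$, the standard comparison (cf.\ \cite{CH})
\begin{equation}\label{eq:map}
\E\,p_c(\A)\ \ge\ \big(\E\,p^*(\A)\big)^2 .
\end{equation}

\begin{definition}
The matrix $\A$ is Bernoulli$(n,k,\rho)$ if its entries are independent and each equals $1$ with probability $\rho$.
\end{definition}

\begin{definition}
The \emph{return probability} $q_t$ of a random vector in $\{0,1\}^n$ is the probability that $t$ independent copies of it sum to zero.
\end{definition}

In all asymptotic statements, the channel and the rate $0<R<C$ are fixed, and
\[
k=\lfloor nR\rfloor,\qquad \delta=(C-R)/3 .
\]

\section{Binary Symmetric Channel (BSC)}\label{sec:BSC}
\subsection{Channel Model}
We first allow any additive channel
\begin{equation}\label{eq:channel}
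Y=\A X+N,
\end{equation}
where $\A$, $X$ and $N$ are independent and $N$ has an arbitrary probability mass function $P_N$ on $\{0,1\}^n$. The BSC with cross-over probability $\epsilon$ is the case of independent Bernoulli($\epsilon$) noise entries. Its capacity is $C=1-h(\epsilon)$, where $h$ is the binary entropy function.

\subsection{Sparse linear codes achieving the capacity of the BSC}
We begin with a lower bound that holds at every blocklength. The ensemble enters it through a single number.

\begin{theorem}\label{th:bound}
Consider the channel (\ref{eq:channel}), and let the columns of $\A$ be i.i.d.\ with return probabilities $q_t$. For every $B\subseteq\{0,1\}^n$ and every even $t\ge2$,
\[
\E\,p_c(\A)\ \ge\ \PP(N\in B)^2\,(1-k\lambda),\qquad\text{where }\ \lambda=\big(2^k|B|\,q_t\big)^{1/t}.
\]
\end{theorem}
\emph{Proof:} Given in Appendix \ref{app:bound}.

Taking $B$ to be the set of typical noise vectors yields the main theorem of \cite{Source}, with the same ensemble and the same decoder.

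\begin{theorem}\label{th:main}
Fix $0<\rho<1$ and let $\A$ be Bernoulli$(n,k,\rho)$. Over a BSC with $R<C$,
\[
\lim_{n\to\infty}\E\,p_c(\A)=1 .
\]
\end{theorem}
\emph{Proof:} Given in Appendix \ref{app:limit}.

\begin{note}
By Markov's inequality, $p_c(\A)\to1$ in probability. The fraction of ones in $\A$ also tends to $\rho$ in probability. Hence a single random draw is, with high probability, both reliable and of density close to $\rho$.
\end{note}

A different choice of $t$ allows the density to vanish. The case $\rho(n)=n^{-\gamma}$, $0<\gamma<1$, of the next theorem is Conjecture 1 of \cite{Source}.

\begin{theorem}\label{th:log}
Let $K=\frac4\delta\ln\frac2\delta$, and let $\A$ be Bernoulli$(n,k,\rho(n))$ with $K\frac{\log n}{n}\le\rho(n)\le\frac12$ for all large $n$. Over a BSC with $R<C$, we have $\E\,p_c(\A)\to1$.
\end{theorem}
\emph{Proof:} Given in Appendix \ref{app:limit}.

\begin{note}\label{note:zero}
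The order $\frac{\log n}{n}$ cannot be lowered on any channel. If $\A$ has $Z$ zero columns, then $p_c(\A)\le2^{-Z}$. Thus $\E\,p_c(\A)\le\big(1-\frac12(1-\rho)^n\big)^k$, which tends to $0$ when $\rho\le c\frac{\ln n}{n}$ for a fixed $c<1$.
\end{note}

Matrices with exactly $w$ ones in each row are considered in \cite[Theorems 4 and 6]{Source}. Those statements need a parity condition: if $w$ is even, then $\A\one=0$, so $p_c(\A)\le\frac12$. For odd $w$ our method applies, with some extra work because the columns are dependent.

\begin{theorem}\label{th:row}
Fix $0<\sigma\le\frac12$. Let the rows of $\A$ be independent and uniform among the vectors of weight $w=w(n)$, where $w$ is odd and $\sigma\le w/k\le1-\sigma$. Over a BSC with $R<C$, we have $\E\,p_c(\A)\to1$.
\end{theorem}
\emph{Proof:} Given in Appendix \ref{app:row}.

\section{Binary Erasure Channel}\label{sec:BEC}
The BEC erases each symbol independently with probability $\epsilon$ and has capacity $C=1-\epsilon$. Once the erased positions are known, it is equivalent to a channel of the form (\ref{eq:channel}). No result on the rank of random matrices is therefore needed.

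\begin{theorem}\label{th:BEC}
Over a BEC with $R<C$, we have $\E\,p_c(\A)\to1$ for each of the ensembles in Theorems \ref{th:main}, \ref{th:log} and \ref{th:row}, under the conditions on $\rho$ and $w$ stated there.
\end{theorem}
\emph{Proof:} Given in Appendix \ref{app:BEC}.

\begin{note}
Theorem 5 of \cite{Source} is stated for densities $O(\frac{\log n}{n})$. By Note \ref{note:zero}, it needs a lower bound on the constant. Theorem \ref{th:BEC} provides a sufficient one, which we have not optimized.
\end{note}

\section{Conclusions}\label{sec:con}
We derived the coding theorem for Bernoulli generating matrices from a recursion over the columns and a trace inequality. The resulting bound, Theorem \ref{th:bound}, sees the noise only through one set and the ensemble only through one return probability. For this reason a single computation handles the BSC and the BEC, both for fixed densities and for densities down to $K\frac{\log n}{n}$. We do not claim that the bound gives the best constant $K$ or the best error exponent. It would be interesting to know whether a sharper form of Lemma \ref{lem:trace} can give either.

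\appendices
\section{The Proof of Theorem \ref{th:bound}}\label{app:bound}
\begin{lemma}\label{lem:trace}
Let $a$ be a random vector in $\{0,1\}^n$ with return probability $q_t$, where $t\ge2$ is even. If $g\ge0$ is a fixed function that vanishes outside a set $T$, then
\[
\E\sum_y\sqrt{g(y)\,g(y+a)}\ \le\ \big(|T|\,q_t\big)^{1/t}\,\|g\| .
\]
\end{lemma}
\emph{Proof:}
Let $M$ be the real symmetric matrix with entries $M_{yz}=\PP(a=y+z)$ for $y,z\in T$, and let $\mu$ be its largest eigenvalue. The left side is the quadratic form of $M$ at the vector $\sqrt g$, so it is at most $\mu\|g\|$. The entry $(M^t)_{yy}$ is the probability that a walk from $y$, whose steps are independent copies of $a$, stays in $T$ and is back at $y$ after $t$ steps. This is at most $q_t$. Since the eigenvalues are real and $t$ is even, $\mu^t\le\operatorname{tr}M^t\le|T|\,q_t$. $\blacksquare$

\medskip
\textbf{\emph{Proof of Theorem \ref{th:bound}}}:
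We may assume $k\lambda\le1$. Let $g_0$ equal $P_N$ on $B$ and $0$ elsewhere, and put
\begin{equation}\label{eq:rec}
g_j(y)=\max\{g_{j-1}(y),\ g_{j-1}(y+a_j)\},\qquad j=1,\dots,k .
\end{equation}
Then $g_k(y)=\max_xg_0(y+\A x)$, and so
\begin{equation}\label{eq:mass}
p^*(\A)=2^{-k}\sum_y\max_xP_N(y+\A x)\ \ge\ 2^{-k}\|g_k\| .
\end{equation}
The function $g_{j-1}$ is independent of $a_j$ and is nonzero at no more than $2^k|B|$ points. Since $\max\{u,v\}\ge u+v-\sqrt{uv}$ for $u,v\ge0$, Lemma \ref{lem:trace} gives
\[
\E\big[\,\|g_j\|\ \big|\ a_1,\dots,a_{j-1}\big]\ \ge\ (2-\lambda)\,\|g_{j-1}\| .
\]
Hence $\E\,p^*(\A)\ge(1-\lambda/2)^k\,\PP(N\in B)$. The theorem follows from (\ref{eq:map}) and $(1-\lambda/2)^{2k}\ge1-k\lambda$. $\blacksquare$

\section{The Proof of Theorems \ref{th:main} and \ref{th:log}}\label{app:limit}
\textbf{\emph{Proof of Theorem \ref{th:main}}}:
Let
\begin{equation}\label{eq:B}
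B=\big\{y:\ P_N(y)\ge2^{-n(1-C+\delta)}\big\}.
\end{equation}
Then $|B|\le2^{n(1-C+\delta)}$, so $2^k|B|\le2^{n(1-2\delta)}$. Choose an even $t\ge2$ with $(1-2\rho)^t\le\delta/2$. A sum of $t$ independent Bernoulli($\rho$) bits is even with probability $\frac12(1+(1-2\rho)^t)$, and $1+\delta/2\le2^\delta$. Therefore
\[
q_t=\Big(\frac{1+(1-2\rho)^t}{2}\Big)^n\le2^{-n(1-\delta)},
\]
and Theorem \ref{th:bound} gives
\begin{equation}\label{eq:final}
\E\,p_c(\A)\ \ge\ \PP(N\in B)^2\,\big(1-k\,2^{-\delta n/t}\big).
\end{equation}
On the BSC, $-\log P_N(N)$ is a sum of $n$ i.i.d.\ terms of mean $h(\epsilon)=1-C$, so $\PP(N\in B)\to1$ by the weak law of large numbers. As $t$ does not depend on $n$, the right side of (\ref{eq:final}) tends to $1$. $\blacksquare$

\medskip
\textbf{\emph{Proof of Theorem \ref{th:log}}}:
Put $\ell=\ln(2/\delta)>1$, and let $t$ be the least even integer with $t\ge\ell/(2\rho)$. Then $(1-2\rho)^t\le e^{-\ell}=\delta/2$, so (\ref{eq:final}) holds. Moreover, $t\le\ell/(2\rho)+2\le2\ell/\rho$. Thus $\delta n/t\ge\delta\rho n/(2\ell)\ge2\log n$, and $k\,2^{-\delta n/t}\le1/n$. $\blacksquare$

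\section{The Proof of Theorem \ref{th:row}}\label{app:row}
Keep the set $B$ of (\ref{eq:B}). Fix an integer $L\ge4/(\delta\sigma^2)$ and then an even $t$ with $(1-2^{1-L})^t\le\delta/4$. Put $\lambda=2^{-\delta n/t}$, and let $n$ be large enough that $k>L$.

\begin{lemma}\label{lem:row}
Reveal all but the last $m\ge L$ columns of $\A$. Let $b$ be the next column or, if $m=L$, the sum of any fixed nonempty proper subset of the hidden columns. Let $g\ge0$ be determined by the revealed columns, be nonzero at no more than $2^k|B|$ points, and satisfy $\|g\|\le s$ for a nonrandom $s$. Then $\E\sum_y\sqrt{g(y)g(y+b)}\le\lambda s$.
\end{lemma}
\emph{Proof:}
Let $r_i$ be the number of hidden ones in row $i$. Given the revealed columns, the hidden parts of the rows are independent and uniform with weights $r_i$. The entries of $b$ are then independent, and the $i$th equals $1$ with a probability $\pi_i$ that depends only on $r_i$.

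The $r_i$ are independent hypergeometric variables with mean $mw/k$ and variance at most $m/4$. By Chebyshev's inequality, $\sigma/2\le r_i/m\le1-\sigma/2$ except with probability at most $1/(m\sigma^2)\le\delta/4$. For $r_i$ in this range, we have $2^{-L}\le\pi_i\le1-2^{-L}$. Indeed, for a single column, $\pi_i=r_i/m$ and $\sigma/2\ge2^{-L}$. For a subset, $0<r_i<L$, so both parities on the subset occur among the at most $2^L$ equally likely hidden patterns.

It follows that $\E(1-2\pi_i)^t\le\delta/2$. The conditional return probability $q_t=\prod_i\frac12(1+(1-2\pi_i)^t)$ of $b$ thus has mean at most $2^{-n(1-\delta)}$. Applying Lemma \ref{lem:trace} conditionally and then Jensen's inequality, we obtain the bound $s\,(2^k|B|\,\E q_t)^{1/t}\le\lambda s$. $\blacksquare$

\medskip
\textbf{\emph{Proof of Theorem \ref{th:row}}}:
Since $w$ is odd, the columns sum to $\one$, so the code is spanned by $\one,a_1,\dots,a_{k-1}$. The noise entries are independent, which gives $P_N(y)P_N(y+\one)\le4^{-n}$. As $P_N>2^{-n}$ on $B$, the sets $B$ and $B+\one$ are disjoint. With $g_0$ as in Appendix \ref{app:bound}, the function $f_0(y)=\max\{g_0(y),g_0(y+\one)\}$ therefore has $\|f_0\|=2\,\PP(N\in B)$.

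Define $f_1,\dots,f_{k-L}$ from $f_0$ by the recursion (\ref{eq:rec}). We have $\|f_j\|\le2^{j+1}$, so Lemma \ref{lem:row} gives $\E\|f_j\|\ge2\,\E\|f_{j-1}\|-2^j\lambda$. For $f=f_{k-L}$, this yields
\[
2^{L-1-k}\,\E\|f\|\ \ge\ \PP(N\in B)-k\lambda .
\]
The remaining generators are added together. Let $b_1,\dots,b_{2^{L-1}}$ be the subset sums of $a_{k-L+1},\dots,a_{k-1}$, so that the function in (\ref{eq:mass}) is $g_k(y)=\max_if(y+b_i)$. Nonnegative numbers satisfy $\max_iv_i\ge\sum_iv_i-\sum_{i<j}\sqrt{v_iv_j}$, as one sees by pairing a largest one with each of the others. Lemma \ref{lem:row} applies to each $b_i+b_j$, $i<j$, with $s=2^{k-L+1}$. Hence
\begin{equation}\label{eq:rowfinal}
\E\,p^*(\A)\ \ge\ 2^{-k}\big(2^{L-1}\E\|f\|-4^{L-1}\lambda s\big)\ \ge\ \PP(N\in B)-(k+2^L)\,2^{-\delta n/t}.
\end{equation}
Since $L$ and $t$ are fixed, the right side tends to $1$, and (\ref{eq:map}) finishes the proof. $\blacksquare$

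\section{The Proof of Theorem \ref{th:BEC}}\label{app:BEC}
Condition on the set $F$ of erased positions, and fill these positions with independent fair bits. The a posteriori distribution of $X$ does not change. The channel now has the form (\ref{eq:channel}), where $N$ has independent entries and is uniform on the $2^{|F|}$ vectors supported in $F$.

By the weak law of large numbers, $|F|\le n(\epsilon+\delta)=n(1-C+\delta)$ with probability tending to $1$. For every such $F$, the set (\ref{eq:B}) satisfies $\PP(N\in B)=1$. The derivation of (\ref{eq:final}) is valid for any noise, and that of (\ref{eq:rowfinal}) for any noise with independent entries. With the choices of $t$ and $L$ made above, these bounds tend to $1$ uniformly over such $F$. Averaging over $F$, and using (\ref{eq:map}) in the case of constant row weight, proves the theorem. $\blacksquare$

\end{document}
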